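\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Db}{\overline{\mathbb{D}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|_\infty}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{assum}[thm]{Assumption}

\title{On the price of independent delay errors for the strong $\Hi$ norm of delay differential algebraic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
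We consider strongly stable, index-one delay differential algebraic systems with $m$ delays. Their strong $\Hi$ norm accounts for small delay errors, provided that all signals which share a delay also share its error. We ask whether this proviso can be removed by a good choice of realization. The system is built from arbitrarily many scalar delay lines, each having one of the $m$ delays as its nominal length, and each having its own error. We show that for $m\le2$ the strong $\Hi$ norm can always be approached. For $m=3$ we give a $2\times2$ system with strong norm $\sqrt6$ whose best realization has strong norm $3$. For systems whose asymptotic transfer function is affine in the delay terms, which include retarded systems with delayed feedthrough, the worst ratio is $\frac{\pi}{4}\sqrt{m/2}+O(1)$. In the same class, with $r$ inputs and outputs and any number of delays, it is $\frac12\sqrt{\pi r}+O(1)$.
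\end{abstract}

\section{Introduction}

A performance bound for a time-delay system is of practical use only if it survives small errors in the delays. For delay differential algebraic equations (DDAEs)
\begin{equation}\label{system}
\left\{\begin{array}{l}
E\dot x(t)=A_0x(t)+\sum_{i=1}^m A_ix(t-\tau_i)+Bw(t),\\
z(t)=Cx(t),
\end{array}\right.
\end{equation}
with real matrices, positive delays, $w(t)\in\R^q$ and $z(t)\in\R^p$, Gumussoy and Michiels \cite{GM,GM11} showed that the $\Hi$ norm of the transfer function $T$ does not have this property. They introduced the \emph{strong $\Hi$ norm} $\sn{T}$, the upper limit of the $\Hi$ norm under vanishing perturbations of $\tau_1,\dots,\tau_m$, and proved that it is continuous in the delays. The notion has since been carried over to uncertain systems \cite{AM} and to the $\mathcal H_2$ norm \cite{GJM}.

In this definition the whole vector $A_ix(t-\tau_i)$ is shifted by a single error. If $A_i$ has rank greater than one, an implementation contains several scalar delay lines of nominal length $\tau_i$, and their errors need not agree. The designer is free, however, to choose how many lines are used and how they are connected. We therefore study the infimum $\Gamma(T)$ of the strong $\Hi$ norm over all realizations by scalar lines with nominal lengths in $\{\tau_1,\dots,\tau_m\}$, each line being perturbed separately. The guarantee of \cite{GM} extends to independent errors, up to an arbitrarily small margin, exactly when $\Gamma(T)=\sn T$. For strongly stable systems of index one we prove the following.

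\begin{itemize}
\item If $m\le2$, then $\Gamma(T)=\sn T$ (Theorem~\ref{thm:two}). This fails for $m=3$, and in a feedback loop every realization may then lose strong stability (Section~\ref{sec:ex}).
\item We always have $\Gamma(T)\ge\frac\pi4\Lambda$, where $\Lambda$ is the value of a semidefinite program. If the asymptotic transfer function is affine in the terms $e^{-\lambda\tau_i}$, this bound is exact up to $2\sn T$ (Theorem~\ref{thm:sdp}).
\item In the affine class, the worst ratio $\Gamma(T)/\sn T$ is of order $\sqrt{\min(m,p,q)}$. We find it up to an additive constant when only $m$, or only $\min(p,q)$, is restricted (Theorem~\ref{thm:main}).
\end{itemize}

It is known that strong stability depends on which delays are perturbed together \cite{MVZNH}. In that work the dependency structure is given, whereas we optimize over realizations. Peet \cite{Peet} optimizes realizations with a different aim, the number of delayed channels. The closest mathematical results concern \emph{contractive} realizations of bounded functions on the polydisk. They exist in two variables \cite{Kummert,Knese}, and Theorem~\ref{thm:two} is derived from this fact. They need not exist in three variables, by Parrott's example \cite{Parrott}. Paulsen \cite{Paulsen} quantified this failure for linear matrix functions by means of anticommuting matrices. We use the same matrices, and the ratio $3/\sqrt6$ is known in that setting, see e.g.\ \cite{sym}.

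These results do not determine $\Gamma(T)$, because a realization can have a small strong norm without being contractive. Indeed, we construct realizations that beat all contractive ones by a factor tending to $\pi/4$. The Gaussian averaging in our lower bound is that of the little Grothendieck inequality \cite{Pisier}, which appears in robust control as the complex matrix cube theorem \cite{BNR}.

The article is organized as follows. Section~\ref{sec:motex} contains two motivating examples, and Section~\ref{sec:prelim} collects the assumptions and the results that we quote. The main theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:ex} works out the example with three delays, and Section~\ref{sec:conc} concludes. Technical lemmas are placed in the appendix.

\subsection*{Notations}
\begin{tabular}{ll}
$j$ & imaginary unit\\
$\vec\tau$, $e^{-\lambda\vec\tau}$ & the vectors $(\tau_i)_{i=1}^m$ and $(e^{-\lambda\tau_i})_{i=1}^m$\\
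$A^T$, $A^*$ & transpose and conjugate transpose\\
$\|\cdot\|$ & Euclidean norm of a vector, spectral norm of a matrix\\
$\|\cdot\|_F$, $\|\cdot\|_*$ & Frobenius norm and sum of the singular values\\
$\Db^m$ & closed unit polydisk in $\C^m$\\
$\|f\|_\infty$ & maximum of $\|f\|$, for a function $f$ on a closed polydisk\\
$\Ex$ & expectation\\
$\chi_k$ & length of a standard Gaussian vector in $\R^k$
\end{tabular}

\smallskip\noindent
Maxima over $\xi$ and $\eta$ are taken over the unit spheres of $\C^p$ and $\C^q$.

\section{Motivating examples}\label{sec:motex}

In both examples the strong $\Hi$ norm is found by replacing each independently perturbed delay term by a free point of the unit circle, see (\ref{strong}) below.

\begin{exmp}
Let
\[
z(t)=(w_1+w_2)(t-\tau_1)+(w_1-w_2)(t-\tau_2).
\]
The strong $\Hi$ norm is $\max\|[\zeta_1+\zeta_2\ \ \ \zeta_1-\zeta_2]\|=2$. If $w_1$ and $w_2$ are delayed separately, there are four lines, and the strong norm becomes $\max\|[\delta_1+\delta_2\ \ \ \delta_3-\delta_4]\|=2\sqrt2$. If the sum and the difference are formed first, two lines suffice and the value $2$ is retained. Here the loss is due to a poor realization.
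\end{exmp}

\begin{exmp}\label{ex:three}
Let
\begin{equation}\label{pauli}
T(\lambda)=\begin{bmatrix}1&0\\0&-1\end{bmatrix}e^{-\lambda\tau_1}
+\begin{bmatrix}0&1\\1&0\end{bmatrix}e^{-\lambda\tau_2}
+\begin{bmatrix}0&1\\-1&0\end{bmatrix}e^{-\lambda\tau_3}.
\end{equation}
The strong $\Hi$ norm is $\sqrt6$, and delaying the two inputs separately gives $3$. We shall see that this value cannot be lowered by adding more lines of these lengths, feedback loops or internal dynamics.
\end{exmp}

\section{Definitions and Assumptions}\label{sec:prelim}

\subsection*{Assumptions}
By constant real transformations we may take $E=\operatorname{diag}(I,0)$. We partition the state as $(x_1,x_2)$, partition $B$ and $C$ accordingly, and write
\[
A_0+\sum_{i=1}^m\zeta_iA_i=\begin{bmatrix}A_{11}(\zeta)&A_{12}(\zeta)\\A_{21}(\zeta)&A_{22}(\zeta)\end{bmatrix},\qquad\zeta\in\C^m.
\]
All our results are stated under the two assumptions of \cite{GM}.

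\begin{assum}\label{as1}
The matrix $A_{22}(0)$ is invertible (index one).
\end{assum}
\begin{assum}\label{as2}
The system is strongly exponentially stable, that is, exponentially stable for all delays near $\vec\tau$.
\end{assum}

Under Assumption~\ref{as1}, Assumption~\ref{as2} is equivalent to the following two conditions, see \cite{M11} or \cite[Property 5]{AM}:
\begin{itemize}
\item[(S1)] $\det(\lambda E-A_0-\sum_iA_ie^{-\lambda\tau_i})\ne0$ for $\Re\lambda\ge0$;
\item[(S2)] $\det A_{22}(\zeta)\ne0$ for $\zeta\in\Db^m$.
\end{itemize}
Condition (S2) is the usual requirement that $A_{22}(0)^{-1}A_{22}(\zeta)-I$ has spectral radius less than one on the unit torus.

\subsection*{Transfer functions}
Eliminating $x_2$ gives, with $\zeta=e^{-\lambda\vec\tau}$,
\begin{equation}\label{T}
T(\lambda,\vec\tau)=\tilde C(\zeta)\bigl(\lambda I-\tilde A(\zeta)\bigr)^{-1}\tilde B(\zeta)+f(\zeta),
\end{equation}
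where
\[
\begin{bmatrix}\tilde A&\tilde B\\ \tilde C&f\end{bmatrix}
=\begin{bmatrix}A_{11}&B_1\\C_1&0\end{bmatrix}
-\begin{bmatrix}A_{12}\\C_2\end{bmatrix}A_{22}^{-1}\begin{bmatrix}A_{21}&B_2\end{bmatrix}.
\]
We call $f$ the \emph{symbol}. The function $f(e^{-\lambda\vec\tau})$ is the asymptotic transfer function of \cite{GM}. By (\ref{T}) and (S2), for any values of the delays,
\begin{equation}\label{asym}
T(j\omega,\vec\tau)-f(e^{-j\omega\vec\tau})\to0\qquad(\omega\to\infty).
\end{equation}
Let $\|T\|_\infty=\sup_{\omega\in\R}\|T(j\omega,\vec\tau)\|$. The main theorem of \cite{GM} states that
\begin{equation}\label{strong}
\sn T:=\lim_{\epsilon\to0+}\ \sup_{\|\vec\tau'-\vec\tau\|<\epsilon}\|T(\cdot,\vec\tau')\|_\infty
=\max\bigl(\|T\|_\infty,\|f\|_\infty\bigr).
\end{equation}
The nominal delays need not be distinct in this formula.

We put $G_0=f(0)$, $G_i=\partial_if(0)$ and $G=(G_1,\dots,G_m)$. The symbol is \emph{affine} if $f=G_0+\sum_i\zeta_iG_i$. This is the case for the retarded systems with state, input, output and feedthrough delays of \cite{AM}, once they are brought in the form (\ref{system}) by slack variables. The simplest instance is
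\begin{equation}\label{TG}
T_G(\lambda,\vec\tau)=\sum_{i=1}^mG_ie^{-\lambda\tau_i},
\end{equation}
given by $0=-y_1(t)+w(t)$, $0=-y_2(t)+\sum_iG_iy_1(t-\tau_i)$, $z=y_2$. It satisfies both assumptions for all real matrices $G_i$.

\section{Strong $\Hi$ Norm with Independent Delay Lines}\label{sec:main}

A scalar delay line contributes a delayed term of rank one. This leads to the following definition.

\begin{defn}\label{def:real}
A \emph{line realization} of $T$ is a real DDAE of the form (\ref{system}), of any dimension and with any number $N$ of delays $h_1,\dots,h_N$, together with a partition $S_1,\dots,S_m$ of $\{1,\dots,N\}$, such that:
\begin{enumerate}
\item the coefficient matrix of every delay $h_k$ has rank at most one;
\item Assumptions~\ref{as1} and~\ref{as2} hold at the nominal lengths $h_k=\tau_i$, $k\in S_i$;
\item for all $\vec\tau'$ near $\vec\tau$, its transfer function $\hat T$ equals $T(\cdot,\vec\tau')$ when $h_k=\tau_i'$, $k\in S_i$.
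\end{enumerate}
We let $\Gamma(T)$ be the infimum of $\sn{\hat T}$ over all line realizations. Here the strong norm is taken at the nominal lengths, with respect to all $N$ delays.
\end{defn}

We first show that only the symbol matters. A \emph{network} for a matrix function $f$ on $\Db^m$ is a function
\begin{equation}\label{net}
F(\delta)=\cD+\cC\Delta(I-\cA\Delta)^{-1}\cB,\qquad\Delta=\operatorname{diag}(\delta_1,\dots,\delta_N),
\end{equation}
with real matrices, together with a partition $S_1,\dots,S_m$. We require that $\det(I-\cA\Delta)\neq0$ on $\Db^N$, and that $F(\delta)=f(\zeta)$ whenever $\delta_k=\zeta_i$ for $k\in S_i$. Let $\gamma(f)$ be the infimum of $\|F\|_\infty$ over all networks for $f$. Clearly $\gamma(f)\ge\|f\|_\infty$.

\begin{prop}\label{prop:red}
Line realizations exist, and $\Gamma(T)=\max\bigl(\|T\|_\infty,\gamma(f)\bigr)$.
\end{prop}

\begin{proof}
In a line realization the block $A_{22}$ has the form $M+X\Delta Y$, with real matrices and $M$ invertible. With $\cA=-YM^{-1}X$ we have
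\begin{align*}
\det(M+X\Delta Y)&=\det M\,\det(I-\cA\Delta),\\
(M+X\Delta Y)^{-1}&=M^{-1}-M^{-1}X\Delta(I-\cA\Delta)^{-1}YM^{-1}.
\end{align*}
So its symbol $F$ has the form (\ref{net}), and the determinant condition follows from (S2). Let $g(\zeta)$ be the value of $F$ at $\delta_k=\zeta_i$, $k\in S_i$. Choose a rationally independent $\vec\tau'$ near $\vec\tau$. By (\ref{asym}), $(g-f)(e^{-j\omega\vec\tau'})\to0$. Every tail of this curve is dense in the torus by Kronecker's theorem. Hence $g=f$ on the torus, and therefore on $\Db^m$. Thus $F$ is a network for $f$, and (\ref{strong}) gives
\begin{equation}\label{cost}
\sn{\hat T}=\max\bigl(\|T\|_\infty,\|F\|_\infty\bigr).
\end{equation}

By Lemma~\ref{lem:net}, each of $\tilde A,\tilde B,\tilde C,f$ has a network. It remains to show that every network $F$ for $f$ is the symbol of a line realization. A network acts on a signal $a$ through the equations
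\[
0=-u+\cA v+\cB a,\qquad 0=-v_k(t)+u_k(t-h_k),\quad k=1,\dots,N,
\]
with output $F[a]=\cC v+\cD a$. Take networks $F_A,F_B,F_C$ for $\tilde A,\tilde B,\tilde C$, give all four networks separate lines, and form
\[
\dot x_1=F_A[x_1]+F_B[y],\qquad 0=-y+w,\qquad z=F_C[x_1]+F[y].
\]
This DDAE has symbol $F$, and each of its delayed matrices has one nonzero entry. Property 3 of Definition~\ref{def:real} follows from (\ref{T}). Up to sign, the determinant of its algebraic block is the product of the four determinants $\det(I-\cA\Delta)$. This gives Assumption~\ref{as1} and (S2). At the nominal lengths its characteristic determinant is, up to sign, this product times $\det(\lambda I-\tilde A(e^{-\lambda\vec\tau}))$. The last factor has no zeros in $\Re\lambda\ge0$, by (S1) and (S2) for (\ref{system}). So (S1) holds too.
\end{proof}

With one or two delays, independent errors cost nothing in the limit.

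\begin{thm}\label{thm:two}
If $m\le2$, then $\Gamma(T)=\sn T$.
\end{thm}

\begin{proof}
We use \cite[Theorem 1.3 and Proposition 4.2]{Knese}. Let $g$ be a rational matrix function of $m\le2$ variables, without poles and of norm at most one in the open polydisk. Then there is a finite complex contraction $M=\left[\begin{smallmatrix}\cD&\cC\\ \cB&\cA\end{smallmatrix}\right]$ with $g(\zeta)=\cD+\cC Z(I-\cA Z)^{-1}\cB$, where $Z$ is diagonal with entries among the $\zeta_i$.

Let $c>\|f\|_\infty$. For $\varrho>1$ close to one, this result applies to $g(\zeta)=f(\varrho\zeta)/c$. Replace each entry $a+jb$ of $M$ by $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$, and replace $Z$ by $Z\otimes I_2$. One fixed unitary matrix transforms all these blocks into $\operatorname{diag}(a+jb,a-jb)$. Since $g$ has real coefficients, $\overline M$ also realizes $g$. The new matrix is therefore a real contraction realizing $g\otimes I_2$. Deleting every second input and output, we may assume that $M$ is real.

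Now put $\Delta'=\Delta/\varrho$ and $F(\delta)=c\,(\cD+\cC\Delta'(I-\cA\Delta')^{-1}\cB)$. This is a network for $f$, since $\|\cA\Delta'\|<1$ on $\Db^N$. For a vector $a$ and $u=(I-\cA\Delta')^{-1}\cB a$, the contraction $M$ maps $(a,\Delta'u)$ to $(Fa/c,u)$. Hence $\|Fa\|\le c\|a\|$. Thus $\gamma(f)=\|f\|_\infty$, and we conclude by Proposition~\ref{prop:red} and (\ref{strong}).
\end{proof}

For more delays we associate three numbers with the real $p\times q$ matrices $G_1,\dots,G_m$:
\begin{align*}
\sigma(G)&=\max_{\zeta\in\Db^m}\Bigl\|\sum_i\zeta_iG_i\Bigr\|=\max_{\xi,\eta}\sum_i|\xi^TG_i\eta|,\\
\beta(G)&=\inf\Bigl\{\max_{\xi,\eta}\sum_k|\xi^Tc_k|\,|b_k^T\eta|\ :\ G_i=\sum_{k\in S_i}c_kb_k^T,\ \ i=1,\dots,m\Bigr\},\\
\Lambda(G)&=\max\Bigl\{\sum_i\|\Xi G_i\Theta\|_*\ :\ \Xi\in\R^{p\times p},\ \Theta\in\R^{q\times q},\ \|\Xi\|_F=\|\Theta\|_F=1\Bigr\}.
\end{align*}
The infimum runs over all finite families of real vectors and all partitions of the index set. Lemma~\ref{lem:sdp} expresses $\Lambda(G)$ as the value of a semidefinite program.

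\begin{prop}\label{prop:three}
Let $f$ be the symbol of (\ref{system}). Then:
\begin{enumerate}
\item $\sigma(G)\le\|f\|_\infty$ and $\beta(G)\le\gamma(f)$; if $f$ is affine, then $\gamma(f)\le\|G_0\|+\beta(G)$;
\item $\beta(G)\ge\frac\pi4\Lambda(G)$; if $p,q\le2$, then $\beta(G)\ge\Lambda(G)$;
\item $\beta(G)\le\frac\pi4\Lambda(G)+\sigma(G)$;
\item $\Lambda(G)\le\dfrac{m}{\sqrt{2m-1}}\,\sigma(G)$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) If a scalar function $\varphi$ is holomorphic near a closed polydisk, then $\sum_k\delta_k\partial_k\varphi(0)$ is the mean of $e^{-jt}\varphi(e^{jt}\delta)$ over $t\in[0,2\pi]$. Hence
\begin{equation}\label{schwarz}
\sum_k|\partial_k\varphi(0)|\le\|\varphi\|_\infty.
\end{equation}
The choice $\varphi=\xi^Tf\eta$ gives $\sigma(G)\le\|f\|_\infty$. For a network (\ref{net}) we have $\partial_kF(0)=c_kb_k^T$, where $c_k$ is the $k$th column of $\cC$ and $b_k^T$ is the $k$th row of $\cB$. The chain rule gives $G_i=\sum_{k\in S_i}c_kb_k^T$. So the choice $\varphi=\xi^TF\eta$ gives $\beta(G)\le\|F\|_\infty$. If $f$ is affine, every decomposition yields the network $G_0+\sum_k\delta_kc_kb_k^T$, which proves the last claim.

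(2) Fix a decomposition, and let $\beta'$ be the corresponding maximum. Fix also $\Xi$ and $\Theta$ of unit Frobenius norm. For all complex vectors $g,g'$,
\begin{equation}\label{test}
\sum_k|g^T\Xi c_k|\,|b_k^T\Theta g'|\le\beta'\,\|\Xi^Tg\|\,\|\Theta g'\|.
\end{equation}
Let $g,g'$ be independent standard complex Gaussian vectors. Then $\Ex|g^Ta|=\frac{\sqrt\pi}2\|a\|$ for every vector $a$, while $\Ex\|\Xi^Tg\|\le1$ and $\Ex\|\Theta g'\|\le1$. Taking expectations and using the triangle inequality for $\|\cdot\|_*$, we get
\[
\beta'\ge\frac\pi4\sum_k\|\Xi c_k\|\,\|\Theta^Tb_k\|\ge\frac\pi4\sum_i\|\Xi G_i\Theta\|_*.
\]
If $p,q\le2$, take instead for $g$ and $g'$ the vector $(1,j)^T$, or the scalar $1$ in dimension one. Then $|g^Ta|=\|a\|$ for real $a$, and the right-hand side of (\ref{test}) equals $\beta'$. So the factor $\pi/4$ disappears.

(3) Let $\epsilon>0$. By Lemma~\ref{lem:sdp} there are real factorizations $G_i=X_iY_i$ such that, for all unit vectors $\xi,\eta$,
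\[
\sum_i\|X_i^T\xi\|\,\|Y_i\eta\|\le\frac12\Bigl\|\sum_iX_iX_i^T\Bigr\|+\frac12\Bigl\|\sum_iY_i^TY_i\Bigr\|\le\Lambda(G)+\epsilon.
\]
Now apply Lemma~\ref{lem:split}.

(4) Let $\Xi,\Theta$ attain $\Lambda(G)$. After padding with zeros, all matrices are square and of the same size. Choose orthogonal matrices $O_i$ with $\tr(O_i^T\Xi G_i\Theta)=\|\Xi G_i\Theta\|_*$. Let $\zeta$ be uniformly distributed on the torus, and put $S=\sum_i\zeta_iO_i$ and $L=\sum_i\zeta_iG_i$. In the expansion
\[
\Ex[\bar\zeta_iSS^*S]=\sum_{a,b,c}\Ex[\bar\zeta_i\zeta_a\bar\zeta_b\zeta_c]\,O_aO_b^TO_c
\]
only the triples with $(a,c)=(i,b)$ or $(a,c)=(b,i)$ contribute. There are $2m-1$ of them, and each contributes $O_i$. Therefore
\[
\Ex[\bar\zeta_iSS^*S]=(2m-1)O_i,\qquad\Ex(SS^*)^2=m(2m-1)I,\qquad\Ex\,S^*S=mI.
\]
Since $\|L\|\le\sigma(G)$, the Cauchy--Schwarz inequality gives
\begin{align*}
(2m-1)\Lambda(G)&=\Ex\tr(S^*SS^*\,\Xi L\Theta)=\Ex\tr\bigl((SS^*\Xi)\,L\,(\Theta S^*)\bigr)\\
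&\le\sigma(G)\bigl(\Ex\|SS^*\Xi\|_F^2\bigr)^{1/2}\bigl(\Ex\|\Theta S^*\|_F^2\bigr)^{1/2}
=\sigma(G)\,m\sqrt{2m-1}.\qedhere
\end{align*}
\end{proof}

In the language of operator spaces, $\sigma$ and $\Lambda$ are the minimal and maximal matrix norms over $\ell_1^m$. Paulsen \cite{Paulsen} placed their largest ratio between $\sqrt{m/2}$ and $\sqrt{m-1}$ for $m\ge2$. Assertion 4, whose proof also works for complex matrices, shows that the lower estimate is asymptotically exact. We have not found this inequality in the literature. Fourth moments were used in a related way by Haagerup and Musat \cite{HM} to obtain sharp noncommutative Khintchine inequalities.

\begin{thm}\label{thm:sdp}
We have $\Gamma(T)\ge\frac\pi4\Lambda(G)$. If the symbol is affine, then also
\[
\Gamma(T)\le\frac\pi4\Lambda(G)+2\,\sn T.
\]
For the systems (\ref{TG}) we have $\sn{T_G}=\sigma(G)$ and $\Gamma(T_G)=\beta(G)$.
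\end{thm}

\begin{proof}
Combine (\ref{strong}) with Propositions~\ref{prop:red} and~\ref{prop:three}. For the upper bound, note that $\|T\|_\infty$, $\|G_0\|$ and $\sigma(G)$ are all at most $\sn T$. For the last assertion, note that $\|T_G\|_\infty\le\sigma(G)\le\beta(G)$.
\end{proof}

We now come to the main theorem. Let $K(m,r)$ be the supremum of $\Gamma(T)/\sn T$ over all systems with $\sn T>0$, an affine symbol, at most $m$ delays and $\min(p,q)\le r$. An argument $\infty$ means that the corresponding restriction is dropped.

\begin{thm}\label{thm:main}
For all $m\ge1$ and $r\ge2$,
\begin{align}
\frac\pi4\sqrt{\frac m2}\ &\le\ K(m,\infty)\ \le\ \frac\pi4\,\frac m{\sqrt{2m-1}}+2,\label{K1}\\
\frac{\sqrt\pi}2\sqrt{r-2}\ &\le\ K(\infty,r)\ \le\ \frac{\sqrt\pi}2\sqrt r+2,\label{K2}\\
\frac1{25}\sqrt{\min(m,r)}\ &\le\ K(m,r)\ \le\ \sqrt{\min(m,r)}+2.\label{K3}
\end{align}
In particular, $K(m,\infty)=\frac\pi4\sqrt{m/2}+O(1)$ and $K(\infty,r)=\frac12\sqrt{\pi r}+O(1)$. The lower bounds already hold for the systems (\ref{TG}), whatever the nominal delays.
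\end{thm}

\begin{proof}
\emph{Upper bounds.} The upper bound in (\ref{K1}) follows from Theorem~\ref{thm:sdp} and Proposition~\ref{prop:three}(4).

For (\ref{K2}) it suffices, by Propositions~\ref{prop:red} and~\ref{prop:three}(1), to prove
\begin{equation}\label{ports}
\beta(G)\le\bigl(\tfrac12\sqrt{\pi r}+1\bigr)\sigma(G).
\end{equation}
Both sides are invariant under transposition of the $G_i$, so let $q\le r$. For a unit vector $\xi$ and a standard complex Gaussian vector $g\in\C^q$,
\[
\frac{\sqrt\pi}2\sum_i\|G_i^T\xi\|=\Ex\sum_i|\xi^TG_ig|\le\sigma(G)\sqrt r.
\]
Lemma~\ref{lem:split} with $X_i=G_i$ and $Y_i=I$ now gives (\ref{ports}). The upper bound in (\ref{K3}) follows from the other two.

\emph{Lower bounds.} For $d\times d$ matrices $G_i$, the choice $\Xi=\Theta=I/\sqrt d$ and Theorem~\ref{thm:sdp} give
\begin{equation}\label{lower}
\Gamma(T_G)\ge\frac{\pi}{4d}\sum_i\|G_i\|_*,\qquad\sn{T_G}=\sigma(G).
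\end{equation}
In particular, $\Gamma(T_G)\ge\pi m/4$ if $G$ consists of $m$ orthogonal matrices.

For (\ref{K1}), let $Z$ and $X$ be the first and second matrix in (\ref{pauli}), and put
\[
G_i=Z^{\otimes(i-1)}\otimes X\otimes I_2^{\otimes(m-i)}.
\]
These matrices are symmetric and orthogonal, and they anticommute. For $L=\sum_i\zeta_iG_i$ we get $L^*L+LL^*=2\sum_i|\zeta_i|^2I$. Hence $\sigma(G)\le\sqrt{2m}$, and the bound follows.

For (\ref{K2}), let $G_1,G_2,\dots$ be independent, uniformly distributed orthogonal $r\times r$ matrices. The functions $(\xi,\eta)\mapsto|\xi^TG_i\eta|$ are uniformly Lipschitz on a compact set, so the law of large numbers holds uniformly in $(\xi,\eta)$. Almost surely, therefore,
\[
\frac1m\,\sigma(G_1,\dots,G_m)\to\max_{\xi,\eta}\Ex|\xi^TG_1\eta|\qquad(m\to\infty).
\]
The bound now follows from Lemma~\ref{lem:random}(1).

For (\ref{K3}), let $d=\min(m,r)$ and take $d$ independent standard Gaussian $d\times d$ matrices. By Lemma~\ref{lem:random}(2), the lower bound for $\Gamma(T_G)$ in (\ref{lower}) has expectation at least $\frac{\sqrt{2\pi}}6d^{3/2}$, while $\Ex\,\sigma(G)\le6\sqrt2\,d$. The quotient of these two numbers is $\frac{\sqrt\pi}{36}\sqrt d>\frac1{25}\sqrt d$. So some outcome satisfies $\Gamma(T_G)>\frac1{25}\sqrt d\,\sigma(G)$.
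\end{proof}

If a network for $\sum_i\zeta_iG_i$ is $c$ times a contractive one, as in the proof of Theorem~\ref{thm:two}, then its matrices $\cC$ and $\cB$ give factorizations of the $G_i$. Lemma~\ref{lem:sdp} then shows that $c\ge\Lambda(G)$. For the anticommuting matrices above, $\Lambda(G)=m$, while $\beta(G)\le\frac\pi4m+\sqrt{2m}$. So for large $m$ contractive realizations are not optimal.

Some restriction on the lengths of the lines is necessary for a lower bound. If the nominal delays are commensurate, the nominal system can be rewritten with a single delay, and Theorem~\ref{thm:two} applies. The next result shows that the restriction in Definition~\ref{def:real} can nevertheless be relaxed. In particular, cutting or joining lines does not remove the growth $\sqrt m$.

\begin{prop}\label{prop:lengths}
Let $\hat T$ be the transfer function of a real DDAE that has delayed matrices of rank at most one and satisfies Assumptions~\ref{as1} and~\ref{as2} at its nominal delays $\vec h$.
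\begin{enumerate}
\item Let the $\tau_i$ be distinct, let $h_k>\frac12\max_i\tau_i$ for all $k$, and let $\hat T(\cdot,\vec h)=T_G(\cdot,\vec\tau)$. Then $\sn{\hat T}\ge\beta(G)$.
\item Let $\vec h=R\vec\tau$, where $R$ has nonnegative entries, and let $\hat T(\cdot,R\vec\tau')=T_G(\cdot,\vec\tau')$ for all $\vec\tau'$ near $\vec\tau$. Then $\sn{\hat T}\ge\frac2e\beta(G)$.
\end{enumerate}
\end{prop}

\begin{proof}
As in Proposition~\ref{prop:red}, the symbol $F$ of $\hat T$ has the form (\ref{net}), and $\sn{\hat T}\ge\|F\|_\infty$. The function $F(e^{-j\omega\vec h})-T_G(j\omega,\vec\tau)$ is almost periodic and tends to zero by (\ref{asym}). So it vanishes identically.

(1) Expand $F$ in its Taylor series, which converges absolutely on $\Db^N$. Terms of degree at least two have a total delay greater than every $\tau_i$. Comparing Fourier coefficients gives $G_i=\sum_{k:\,h_k=\tau_i}c_kb_k^T$, and (\ref{schwarz}) completes the proof.

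(2) The same identity holds with $\vec\tau'$ and $R\vec\tau'$, for all $\vec\tau'$ near $\vec\tau$. By analytic continuation, $F(e^{-Rs})=\sum_iG_ie^{-s_i}$ whenever all $\Re s_i\ge0$. Put $\rho_k=\sum_iR_{ki}>0$ and $\delta_k=e^{-\rho_k}$. Differentiation at $s=(1,\dots,1)$ gives
\[
G_i=e\sum_kR_{ki}\,\delta_k\,\partial_kF(\delta).
\]
Each matrix $\partial_kF(\delta)=\cC(I-\Delta\cA)^{-1}(\partial_k\Delta)(I-\cA\Delta)^{-1}\cB$ is real and has rank at most one. Hence
\[
\beta(G)\le e\max_{\xi,\eta}\sum_k\rho_k\delta_k|\xi^T\partial_kF(\delta)\eta|.
\]
Composing $F$ with a disk automorphism in each variable, we obtain from (\ref{schwarz}) that $\sum_k(1-\delta_k^2)|\xi^T\partial_kF(\delta)\eta|\le\|F\|_\infty$. Finally, $1-\delta_k^2=2\delta_k\sinh\rho_k\ge2\rho_k\delta_k$.
\end{proof}

\section{Worked Example}\label{sec:ex}

We return to Example~\ref{ex:three}. Its symbol is
\[
f(\zeta)=\begin{bmatrix}\zeta_1&\zeta_2+\zeta_3\\ \zeta_2-\zeta_3&-\zeta_1\end{bmatrix}.
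\]
On the torus $\|f\|_F^2=6$. The determinant $\zeta_3^2-\zeta_1^2-\zeta_2^2$ vanishes at $\zeta=(e^{j\pi/6},e^{-j\pi/6},1)$, where $f$ therefore has rank one. Hence $\sn T=\sqrt6$.

Let $F$ be any network for $f$, and let $\xi=(1,j)^T/\sqrt2$. By (\ref{schwarz}),
\begin{equation}\label{three}
\|\xi^TF\xi\|_\infty\ge\frac12\sum_k\|c_k\|\,\|b_k\|\ge\frac12\sum_{i=1}^3\|G_i\|_*=3.
\end{equation}
Delaying the inputs separately gives the network $\sum_iG_i\Delta_i$ with diagonal $\Delta_i$, whose norm is at most $3$. Thus $\Gamma(T)=3$, and Theorem~\ref{thm:two} does not extend to three delays.

The gap can also destroy strong stability. Use $T$ as a controller for the plant
\[
P(\lambda)=\frac15\begin{bmatrix}e^{-\lambda\tau_4}\\e^{-\lambda\tau_5}\end{bmatrix}\begin{bmatrix}e^{-\lambda\tau_6}&e^{-\lambda\tau_7}\end{bmatrix},\qquad w=Pz,
\]
which consists of four scalar lines. The closed loop is a delay difference system. Up to sign, its determinant is $1-\frac25a^Tf(\zeta)b$, where $a=(\zeta_6,\zeta_7)^T/\sqrt2$ and $b=(\zeta_4,\zeta_5)^T/\sqrt2$. Since $\frac25\sqrt6<1$, this determinant has no zeros on $\Db^7$. So the model of the closed loop is strongly exponentially stable.

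Now replace $T$ by any line realization, with symbol $F$. The determinant of the algebraic block then contains the factor $1-\frac25a^TF(\delta)b$. By (\ref{three}) there is a $\delta\in\Db^N$ with $\frac25|\xi^TF(\delta)\xi|\ge\frac65$. The factor therefore vanishes for $b=\xi$ and $a=t\xi$, with a suitable complex number $|t|<1$. This violates (S2). Hence no line realization of this controller gives a strongly exponentially stable closed loop.

\section{Concluding Remarks}\label{sec:conc}

We examined whether the strong $\Hi$ norm remains a valid performance level when every scalar delay line has its own error. With at most two delays, suitable realizations come arbitrarily close to it. With three or more delays, all line realizations may exceed it, by a factor that can be as large as $\frac\pi4\sqrt{m/2}$. For affine symbols this factor is optimal up to an additive constant.

For $m\ge3$, our upper bounds are limited to affine symbols, and we have not tried to limit the number of lines that they use. We do not know the largest ratio for general symbols. We also do not know whether a loss can occur with a single input and a single output.

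\appendix
\section{Some technical lemmas}

\begin{lem}\label{lem:net}
The matrix functions that have a network are closed under sums and products. They include every real matrix polynomial, and the inverse of every real square matrix polynomial $P$ with $\det P\ne0$ on $\Db^m$.
\end{lem}

\begin{proof}
Connect two networks in parallel or in series, with separate lines. The resulting matrix $\cA$ is block triangular, so the determinant condition is preserved.

For a real polynomial $Q=\sum_\alpha Q_\alpha\zeta^\alpha$, replace every factor $\zeta_i$ in every term by a diagonal matrix of new variables. This gives a network $F_Q$ with $\|F_Q\|_\infty\le|Q|_1:=\sum_\alpha\|Q_\alpha\|$.

Since $P^{-1}$ is holomorphic near $\Db^m$, its Taylor series converges in the submultiplicative norm $|\cdot|_1$. So there is a Taylor polynomial $R$ of $P^{-1}$ such that $Q=I-RP$ satisfies $Q(0)=0$ and $|Q|_1<1$. Write $F_Q$ as in (\ref{net}), with $\cD=0$. Then
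\begin{align*}
(I-F_Q)^{-1}&=I+\cC\Delta\bigl(I-(\cA+\cB\cC)\Delta\bigr)^{-1}\cB,\\
\det\bigl(I-(\cA+\cB\cC)\Delta\bigr)&=\det(I-\cA\Delta)\det(I-F_Q)\ne0\quad\text{on }\Db^N.
\end{align*}
Thus $(I-Q)^{-1}$ has a network, and so has $P^{-1}=(I-Q)^{-1}R$.
\end{proof}

The next lemma is a standard duality, which we prove for completeness.

\begin{lem}\label{lem:sdp}
The number $\Lambda(G)$ is the infimum of $\frac12\|\sum_iP_i\|+\frac12\|\sum_iQ_i\|$ over all real symmetric $P_i,Q_i$ with
\[
\begin{bmatrix}P_i&G_i\\G_i^T&Q_i\end{bmatrix}\succeq0,\qquad i=1,\dots,m.
\]
The feasible pairs are exactly $P_i=X_iX_i^T$, $Q_i=Y_i^TY_i$ with real factorizations $G_i=X_iY_i$.
\end{lem}

\begin{proof}
The last assertion is the Gram factorization of a positive semidefinite matrix. The objective is the maximum of $\frac12\sum_i(\tr W_1P_i+\tr W_2Q_i)$ over real $W_1,W_2\succeq0$ of trace one. This expression is bilinear, both sets are convex, and the set of pairs $(W_1,W_2)$ is compact. By the minimax theorem we may exchange the infimum and the maximum.

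With $\Xi=W_1^{1/2}$ and $\Theta=W_2^{1/2}$, the $i$th term is
\[
\tfrac12\|\Xi X_i\|_F^2+\tfrac12\|Y_i\Theta\|_F^2\ge\|\Xi G_i\Theta\|_*.
\]
If $\Xi$ and $\Theta$ are invertible, take a singular value decomposition $\Xi G_i\Theta=U\Sigma V^T$. Equality then holds for $X_i=\Xi^{-1}U\Sigma^{1/2}$ and $Y_i=\Sigma^{1/2}V^T\Theta^{-1}$. In general, the term increases when $W_1,W_2$ are replaced by $W_1+tI,W_2+tI$. Letting $t\to0+$ shows that its infimum is again $\|\Xi G_i\Theta\|_*$. Finally, by the polar decomposition, positive semidefinite $\Xi,\Theta$ suffice in the definition of $\Lambda(G)$.
\end{proof}

\begin{lem}\label{lem:gauss}
Let $v$ be a standard Gaussian vector in $\R^s$, and let $x,y\in\C^s$. Then $\Ex|x^Tv|\le\frac{\sqrt\pi}2\|x\|$ and
\[
\Ex\,|x^Tv|\,|y^Tv|\le\frac\pi4\|x\|\,\|y\|+\frac12\bigl(|x^Ty|+|x^*y|\bigr).
\]
\end{lem}

\begin{proof}
The quadratic form $|x^Tv|^2$ has rank at most two and trace $\|x\|^2$. It is therefore distributed as $s_1g_1^2+s_2g_2^2$, where $g_1,g_2$ are independent standard Gaussians, $s_1,s_2\ge0$ and $s_1+s_2=\|x\|^2$. The function $\Ex(s_1g_1^2+s_2g_2^2)^{1/2}$ is concave and symmetric in $(s_1,s_2)$. So it is largest for $s_1=s_2$, where it equals $\frac{\sqrt\pi}2\|x\|$.

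For Lipschitz functions $\varphi,\psi$ and an independent copy $v'$ of $v$, the Gaussian covariance identity \cite{BGH} reads
\begin{equation}\label{cov}
\operatorname{Cov}\bigl(\varphi(v),\psi(v)\bigr)=\int_0^1\Ex\Bigl[\nabla\varphi(v)^T\nabla\psi\bigl(tv+\sqrt{1-t^2}\,v'\bigr)\Bigr]dt.
\end{equation}
Take $\varphi(v)=|x^Tv|$ and $\psi(v)=|y^Tv|$. Almost everywhere their gradients have the form $\Re(\alpha x)$ and $\Re(\alpha'y)$ with $|\alpha|=|\alpha'|=1$, and
\[
\Re(\alpha x)^T\Re(\alpha'y)=\tfrac12\Re\bigl(\alpha\alpha'x^Ty+\bar\alpha\alpha'x^*y\bigr)\le\tfrac12\bigl(|x^Ty|+|x^*y|\bigr).
\]
This bounds the covariance. Adding the product of the means gives the second assertion.
\end{proof}

The following construction spreads each delayed vector over many lines in random directions.

\begin{lem}\label{lem:split}
If $G_i=X_iY_i$ with real matrices, then
\[
\beta(G)\le\frac\pi4\max_{\xi,\eta}\sum_i\|X_i^T\xi\|\,\|Y_i\eta\|+\sigma(G).
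\]
\end{lem}

\begin{proof}
After padding with zeros, all factorizations have the same inner dimension $s$. Let $v,v_1,v_2,\dots$ be independent standard Gaussian vectors in $\R^s$. For $n\ge s$ put $V_n=\frac1n\sum_{l\le n}v_lv_l^T$ and $u_l=(nV_n)^{-1/2}v_l$. Then $\sum_{l\le n}u_lu_l^T=I$, so
\[
G_i=\sum_{l\le n}(X_iu_l)(Y_i^Tu_l)^T
\]
is an admissible decomposition. With $x_i=X_i^T\xi$ and $y_i=Y_i\eta$ it yields
\[
\beta(G)\le\max_{\xi,\eta}\sum_i\frac1n\sum_{l\le n}|x_i^TV_n^{-1/2}v_l|\,|y_i^TV_n^{-1/2}v_l|.
\]
Almost surely $V_n\to I$, and the functions $(x,y)\mapsto\frac1n\sum_l|x^Tv_l||y^Tv_l|$ converge to $\Ex|x^Tv||y^Tv|$ on a countable dense set. These functions are uniformly Lipschitz on bounded sets, because $V_n$ is bounded. So they converge uniformly on bounded sets, and
\[
\beta(G)\le\max_{\xi,\eta}\sum_i\Ex\,|x_i^Tv|\,|y_i^Tv|.
\]
Now apply Lemma~\ref{lem:gauss}. We have $x_i^Ty_i=\xi^TG_i\eta$ and $x_i^*y_i=\bar\xi^TG_i\eta$, so both $\sum_i|x_i^Ty_i|$ and $\sum_i|x_i^*y_i|$ are at most $\sigma(G)$.
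\end{proof}

\begin{lem}\label{lem:random}
\leavevmode
\begin{enumerate}
\item Let $O$ be a uniformly distributed orthogonal $r\times r$ matrix, $r\ge2$, and let $\xi,\eta\in\C^r$ be unit vectors. Then $\sqrt{r-2}\;\Ex|\xi^TO\eta|\le\sqrt\pi/2$.
\item Let $G_1,\dots,G_d$ be real $d\times d$ matrices with independent standard Gaussian entries. Then $\Ex\|G_i\|_*\ge\frac23\sqrt{2/\pi}\,d^{3/2}$ and $\Ex\,\sigma(G)\le6\sqrt2\,d$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X$ be a standard Gaussian $a\times b$ matrix, $a\ge b$. In its QR factorization the diagonal entries of $R$ are distributed as $\chi_a,\dots,\chi_{a-b+1}$. Since $\|X\|_*\ge\tr R$,
\begin{equation}\label{qr}
\Ex\|X\|_*\ge\sum_{k=a-b+1}^a\Ex\chi_k.
\end{equation}
By (\ref{cov}) the variance of $\chi_k$ is at most one, so $\Ex\chi_k\ge\sqrt{k-1}$. Comparison with the $\ell_1$ norm also gives $\Ex\chi_k\ge\sqrt{2k/\pi}$.

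(1) Write $\eta=Wa$, where $W\in\R^{r\times2}$ has orthonormal columns and $a\in\C^2$ is a unit vector. Let $X=Y(X^TX)^{1/2}$ be the polar decomposition of a standard Gaussian $r\times2$ matrix. By rotation invariance, $Y$ has the same law as $OW$, it is independent of $X^TX$, and $\Ex(X^TX)^{1/2}=cI$ for some number $c$. By (\ref{qr}), $c=\frac12\Ex\|X\|_*\ge\sqrt{r-2}$. Since $\Ex[X\mid Y]=cY$, Jensen's inequality and Lemma~\ref{lem:gauss}, applied to the unit vector $\xi\otimes a$, give
\[
c\,\Ex|\xi^TYa|\le\Ex|\xi^TXa|\le\sqrt\pi/2.
\]

(2) The first bound follows from (\ref{qr}) and $\sum_{k\le d}\sqrt k\ge\frac23d^{3/2}$. For the second, let $M$ be the maximum of $\sum_iu_i\,x^TG_iy$ over real unit vectors $u,x,y$. Every complex vector satisfies $\|\Re a\|+\|\Im a\|\le\sqrt2\|a\|$. Splitting $\zeta$, $\xi$ and $\eta$ into real and imaginary parts, we therefore get $\sigma(G)\le2\sqrt2\,\sqrt d\,M$.

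We compare this Gaussian process with $g_1^Tu+g_2^Tx+g_3^Ty$, where $g_1,g_2,g_3$ are independent standard Gaussian vectors in $\R^d$. For two triples of unit vectors with inner products $a,b,c$, the increments of the two processes have variances $2(1-abc)$ and $2(3-a-b-c)$. The first is at most the second, because $1-st\le(1-s)+(1-t)$ for $s,t\in[-1,1]$. The Sudakov--Fernique inequality gives $\Ex M\le3\,\Ex\chi_d\le3\sqrt d$.
\end{proof}

\end{document}
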